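\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title[Stochastic Perron's method without comparison]{Stochastic Perron's method and verification without viscosity comparison: the exact envelopes for obstacle problems and Dynkin games}
\author{Claude}
\date{Autonomous unpublished manuscript}
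\keywords{Perron's method, viscosity solutions, Dynkin games, Markov selections}
\subjclass[2020]{Primary 60G40, 60H30; Secondary 35D40, 35K65, 60J25}

\begin{abstract}
Applied to a Dynkin game driven by an arbitrary selection of weak solutions of an SDE, Stochastic Perron's method produces two envelopes that bound the values of the game. We compute these envelopes, for continuous coefficients and under a tightness condition implied by linear growth. They are the largest and the smallest value of the game over the closed convex hull of the selection under conditioning and splicing. Both are attained, with saddle points. They agree for all continuous data if and only if the selection is Feller. We also show that every continuous viscosity solution of the double obstacle problem, unique or not, is the value of the game for some strong Markov selection, with the usual hitting times as a saddle point. No comparison principle is assumed.
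\end{abstract}

\maketitle

\section{Introduction}

In \cite{BS}, following their work \cite{BSlin} on linear equations, Bayraktar and S\^{\i}rbu select one weak solution of an SDE for each initial condition and attach two functions $v^-\le v^+$ to the resulting Dynkin game. Their main theorem says that these functions, which bound the lower and upper values, are a viscosity super-solution and a viscosity sub-solution of the double obstacle problem. A comparison principle then gives $v^-=v^+$ and solves the game. The coefficients are only continuous, however, so comparison may fail. In that case the theorem identifies neither $v^-$ nor $v^+$, and it does not relate a given viscosity solution to any game.

This note answers both questions. The new object is the \emph{hull} of the selection (Definition \ref{def:hull}), a family of laws which does not depend on the pay-offs. We prove the following.
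\begin{enumerate}
\item $v^+$ is the maximum, and $v^-$ the minimum, of the values of the game over the hull. For continuous obstacles, each is a locally uniform limit of value functions of strong Markov games (Theorem \ref{thm:main}). The limit is needed (Remark \ref{rem:limit}).
\item $v^-=v^+$ for all continuous data exactly when the selection is Feller (Theorem \ref{thm:feller}). This can happen while comparison fails.
\item Every continuous viscosity solution equals $v^-$ and $v^+$ for a suitable strong Markov selection (Theorem \ref{thm:ver}).
\end{enumerate}
The main difficulty is that $v^+$ is defined through \emph{continuous} super-martingales, whereas optimization over the hull gives only semi-continuous functions. Smooth test functions cannot fill the gap, since they do not distinguish one weak solution from another. Lemma \ref{lem:dual} supplies a replacement for them.

We keep the finite horizon, the bounded pay-offs and the hypotheses on the obstacles of \cite{BS}. We add one assumption, the tightness condition \eqref{T}. It holds under linear growth, which is the sufficient condition for existence quoted in \cite{BS}, and Theorem \ref{thm:main} is false without it (Remark \ref{rem:tight}).

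The closest earlier work falls into two groups.

1. On the probabilistic side, Ekstr\"om and Peskir \cite{EP} solve the game for a given strong Markov process. Nutz and Zhang \cite{NZ} and Bayraktar and Yao \cite{BY} treat stopping problems and Dynkin games over a given set of laws, under uniform continuity assumptions on the dependence on the initial condition. Criens and Niemann \cite{CN} attain the maximum of a linear pay-off by a strong Markov selection. Here the selection need not be Markov or even measurable, the relevant set of laws has to be found, and the values may be discontinuous.

2. On the analytic side, Costantini and Kurtz \cite{CK} derive uniqueness in law from comparison, and Reddy and Borkar \cite{RB} use viscosity solutions to single out a Feller solution of certain degenerate equations. Without uniqueness, Criens, Park and Park \cite{CPP} represent the extremal solutions of Bellman equations by control problems; see also \cite{PCP}. The envelopes $v^\pm$ are in general not the extremal solutions (Remark \ref{rem:girsanov}). A precedent for Theorem \ref{thm:ver} is Jensen's result \cite{J} that viscosity solutions of linear uniformly elliptic equations are limits of solutions of regularized equations.

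Several tools are borrowed. Lemma \ref{lem:krylov} is Krylov's selection argument \cite{K}, \cite[Chapter 12]{SV}. Lemma \ref{lem:dual} adapts to continuous time the duality between compact gambling houses and cones of continuous functions \cite{DM}; see \cite{FV} for a related duality with smooth functions. The passage from a viscosity inequality to a sub-martingale belongs to stochastic viability theory \cite{BJ}. A martingale construction on partitions followed by Krylov's selection also appears in \cite{Eq}, for a different equation. The penalty method for Dynkin games is classical \cite{St}, and the local modification of a super-solution with the help of Dini's argument comes from \cite{BS}.

In short, \emph{the gap between $v^-$ and $v^+$ is exactly the range of values that can be produced from the selection by conditioning, splicing, mixing and passing to the limit.}

\section{The set-up and main results}

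Let $E=[0,T]\times\R^d$, with the distance $|t-s|\vee|y-x|$. Open sets and boundaries are relative to $E$, and we write $z=(s,x)$. Let $\Omega=C([0,T];\R^d)$. Given continuous coefficients $b,\sigma$ on $E$, consider
\begin{equation}\label{sde}
dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t\quad(s\le t\le T),\qquad X_t=x\quad(t\le s),
\end{equation}
and put $Z_t=(t,X_t)$ and $\cL=\partial_t+\langle b,\nabla\rangle+\frac12\mathrm{Tr}(\sigma\sigma^T\nabla^2)$.

A \emph{solution from $z$} is a continuous adapted process $X$, equal to $x$ up to time $s$, such that $\varphi(Z_t)-\int_s^t\cL\varphi(Z_q)dq$ is a martingale for every $\varphi\in C_c^\infty(E)$. Its filtration $(\cF_t)_{s\le t\le T}$ satisfies the usual conditions and is part of the solution. Stopping times take values in $[s,T]$. A driving Brownian motion can always be supplied on the product with a Wiener space. This preserves the conditional laws and, by Fubini's theorem, the saddle point inequalities below.

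Let $\cM(z)$ be the set of laws on $\Omega$ of solutions from $z$. We regard a law as a solution by using the coordinate process and the usual augmentation of its filtration. We assume throughout that each $\cM(z)$ is non-empty and that
\begin{equation}\label{T}
\bigcup_{z\in C}\cM(z)\ \text{ is tight for every compact } C\subset E.\tag{T}
\end{equation}
Both properties hold if $b,\sigma$ have linear growth.

The obstacles $l\le u$ and the Borel terminal pay-off $g$ are bounded, with $l(T,\cdot)\le g\le u(T,\cdot)$. The obstacle $l$ is upper semi-continuous (USC) and $u$ is lower semi-continuous (LSC). After an affine change we may suppose that $0\le l\le u\le1$. For a solution $X$, let
\[
J(\tau,\rho)=\EE\big[\I_{\{\tau<\rho\}}l(Z_\tau)+\I_{\{\rho\le\tau,\,\rho<T\}}u(Z_\rho)+\I_{\{\tau=\rho=T\}}g(X_T)\big],
\]
\[
V_*(X)=\sup_\tau\inf_\rho J(\tau,\rho),\qquad V^*(X)=\inf_\rho\sup_\tau J(\tau,\rho).
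\]
We write $\underline J\le J$ for the variant in which a tie before $T$ pays $l$ instead of $u$. The map $(l,u,g)\mapsto(1-u,1-l,1-g)$ exchanges the two players, and also $J$ and $\underline J$. We prove upper bounds for $J$ and lower bounds for $\underline J$, so every result has a mirror image. The associated double obstacle problem is
\begin{equation}\label{pde}
\max\{v-u,\min\{-\cL v,\,v-l\}\}=0,\qquad v(T,\cdot)=g.
\end{equation}

\subsection{Stochastic Perron's method}
Fix a \emph{selection}, that is, one solution $X^z$ from each $z\in E$, with no measurability in $z$. For an open set $O$ and a stopping time $\theta$, let $e_O(\theta)=\inf\{t\ge\theta:Z_t\notin O\}\wedge T$. A bounded Borel function $f$ is a \emph{super-martingale in $O$} along $X$ if
\begin{equation}\label{sm}
\EE[f(Z_{\theta'\wedge e_O(\theta)})\,|\,\cF_\theta]\le f(Z_\theta)\quad\text{for all stopping times }\theta\le\theta'.
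\end{equation}
Sub-martingales in $O$ are defined by the reverse inequality.

\begin{Definition}[\cite{BS}]
The class $\cV^+$ consists of the $v\in C_b(E)$ with $v\ge l$ and $v(T,\cdot)\ge g$ which are super-martingales in $\{v<u\}$ along every $X^z$. The class $\cV^-$ consists of the $v\in C_b(E)$ with $v\le u$ and $v(T,\cdot)\le g$ which are sub-martingales in $\{v>l\}$ along every $X^z$. The envelopes are $v^+=\inf\cV^+$ and $v^-=\sup\cV^-$.
\end{Definition}

By \cite[Lemma 2.2]{BS}, we have $v^-(z)\le V_*(X^z)\le V^*(X^z)\le v^+(z)$. The two halves of \cite[Theorem 2.1]{BS} are proved under the respective hypotheses
\begin{align}
&g\text{ is USC, and some }v\in\cV^+\text{ satisfies }v\le u;\label{U}\tag{U}\\
&g\text{ is LSC, and some }v\in\cV^-\text{ satisfies }v\ge l.\label{L}\tag{L}
\end{align}
Both hold if $l,u,g$ are continuous.

Let $\cH=(\cH(z))_{z\in E}$ be a family of sets $\cH(z)\subset\cM(z)$. A solution $X$ is an \emph{$\cH$-solution} if, for each $t\in[s,T]$, the conditional law of $X_{t\vee\cdot}$ given $\cF_t$ lies a.s.\ in $\cH(Z_t)$. A \emph{kernel in $\cH$} is a Borel map $z\mapsto\Pi_z\in\cH(z)$. It is a \emph{strong Markov selection} if, under each $\Pi_z$ and for each stopping time $\theta$, the conditional law of $X_{\theta\vee\cdot}$ given $\cF_\theta$ is $\Pi_{Z_\theta}$.

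To \emph{splice} $X$ at $\theta$ with a kernel $\Pi$, equip the product of its sample space and $\Omega$ with the measure $\PP(d\omega)\Pi_{Z_\theta(\omega)}(d\omega')$. Let $\tilde X$ equal $X(\omega)$ up to $\theta$ and $\omega'$ afterwards. Its filtration is the usual augmentation of $\cF_{t\wedge\theta}\vee\sigma(\tilde X_q:q\le t)$.

\begin{Definition}\label{def:hull}
A family $\cH$ is \emph{stable} if
\begin{itemize}
\item[(a)] its values are non-empty and convex, and its graph is closed for weak convergence;
\item[(b)] every $P\in\cH(z)$ is an $\cH$-solution;
\item[(c)] splicing an $\cH$-solution with a kernel in $\cH$ gives an $\cH$-solution.
\end{itemize}
The \emph{hull} of the selection is the smallest stable family $\cH$ for which every $X^z$ is an $\cH$-solution.
\end{Definition}

The hull exists. Indeed, by the standard properties of martingale problems \cite[Sections 1.2, 6.1 and 12.2]{SV}, $\cM$ is stable and every solution is an $\cM$-solution. Let $\cH$ be the intersection of all stable families $\cH'$ for which every $X^z$ is an $\cH'$-solution. Their graphs are closed subsets of a separable metric space, so countably many of them have the same intersection. Hence every $X^z$ is an $\cH$-solution, which makes $\cH(z)$ non-empty, and (a)--(c) pass to $\cH$.

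\begin{Theorem}[Exact form of Stochastic Perron's method]\label{thm:main}
Let $\cH$ be the hull of the selection and assume \eqref{U}. Let $\rho^+=\inf\{t\ge s:v^+(Z_t)\ge u(Z_t)\}\wedge T$.
\begin{enumerate}
\item Along every $\cH$-solution from $z$, the function $v^+$ is a super-martingale in $\{v^+<u\}$, and $J(\tau,\rho^+)\le v^+(z)$ for all $\tau$.
\item For every $z$ there are an $\cH$-solution from $z$ and a stopping time $\tau^*$ such that $\underline J(\tau^*,\rho)\ge v^+(z)$ for all $\rho$. Thus $(\tau^*,\rho^+)$ is a saddle point for this solution, and
\[
v^+(z)=\max_X V_*(X)=\max_X V^*(X),
\]
where $X$ ranges over the $\cH$-solutions from $z$.
\item If $l$ and $u$ are continuous, there are strong Markov selections $P^\lambda$ in $\cH$ such that $V_*(P^\lambda_z)$ and $V^*(P^\lambda_z)$ tend to $v^+(z)$ as $\lambda\to\infty$, uniformly on compact sets.
\end{enumerate}
Under \eqref{L} the mirror statements hold. In particular, $v^-(z)=\min_X V_*(X)=\min_X V^*(X)$.
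\end{Theorem}

\begin{Remark}
Assume \eqref{U} and \eqref{L}. Tossing a coin at time $s$ between the two extremal solutions shows that every number in $[v^-(z),v^+(z)]$ is the value of the game for some $\cH$-solution. Part (i) also shows that $v^\pm$ are themselves semi-continuous stochastic semi-solutions, a property left unproved in \cite{BS}.
\end{Remark}

The proof needs six lemmas, of which the last two carry the main argument. If $\cH$ satisfies (a), then its graph over a compact set is compact, by \eqref{T}. For a bounded USC function $\xi$ on $E\times\Omega$, the function
\[
\cE_z[\xi]=\max_{P\in\cH(z)}\EE^P[\xi(z,\cdot)]
\]
is therefore USC in $z$ and is attained by a kernel in $\cH$ \cite[Proposition 7.33]{BeS}. Also, the law of an $\cH$-solution from $z$ belongs to $\cH(z)$, being a mixture of elements of this compact convex set.

\begin{Lemma}\label{lem:compact}
Let $\cH$ satisfy {\rm(a)}.
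\begin{enumerate}
\item For an $\cH$-solution and a stopping time $\theta$, the conditional law of $X_{\theta\vee\cdot}$ given $\cF_\theta$ lies a.s.\ in $\cH(Z_\theta)$.
\item Let $D\subset[s,T]$ be countable. Let $X^n$ be $\cH$-solutions from $z$, with stopping times $\tau_n$ and adapted $[0,1]$-valued processes $(Y^n_t)_{t\in D}$. A subsequence of $(X^n,\tau_n,Y^n)$ converges in law to some $(X,\tau,Y)$. In the usual augmentation of $\mathcal G_t=\sigma(X_{t\wedge\cdot},\tau\wedge t,(Y_q)_{q\le t})$, the process $X$ is an $\cH$-solution and $\tau$ is a stopping time.
\end{enumerate}
\end{Lemma}

\begin{proof}
By separation, the conclusion of (i) is equivalent to
\begin{equation}\label{sep}
\EE[\xi(X_{\theta\vee\cdot})\,|\,\cF_\theta]\le\cE_{Z_\theta}[\xi]\quad\text{for all }\xi\in C_b(\Omega).
\end{equation}
Here countably many $\xi$ suffice, namely a dense set of continuous functions on a metrizable compactification of $\Omega$. Inequality \eqref{sep} holds if $\theta$ takes finitely many values. It survives decreasing limits of stopping times because $\cE_\cdot[\xi]$ is USC. This proves (i).

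In (ii), the laws on $\Omega\times[s,T]\times[0,1]^D$ are tight. Let $H\ge0$ be a bounded continuous function of the variables generating $\mathcal G_t$. Then $H\cdot(\xi(X_{t\vee\cdot})-\cE_{Z_t}[\xi])$ is LSC and has non-positive expectation for each $n$, hence also in the limit. This is \eqref{sep} for $\mathcal G_t$, and a decreasing limit in $t$ gives it for the augmentation. Since $\cH\subset\cM$, it also follows that $X$ is a solution. Finally, $\{\tau<t\}\in\mathcal G_t$.
\end{proof}

We shall often use the following estimate. For $z=(s,x)$, $s<t\le T$ and $0<r\le1$, let $Q(z,t,r)=[s,t]\times\overline B_r(x)$. Let $k(x)$ be the maximum of $2|b|+3\,\mathrm{Tr}(\sigma\sigma^T)$ on $[0,T]\times\overline B_1(x)$, a continuous function of $x$. Put
\begin{equation}\label{psi}
p(q,y)=|y-x|^2+k(x)(t-q),\qquad\psi=r^{-4}p^2.
\end{equation}
On $Q(z,t,r)$ we have
\[
\cL(p^2)=2p\,\cL p+|\sigma^T\nabla p|^2\le2p\big(-k(x)+2|b|+3\,\mathrm{Tr}(\sigma\sigma^T)\big)\le0,
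\]
and $\psi\ge1$ on the lateral side. Hence every solution from $z$ satisfies
\begin{equation}\label{exit}
\PP\Big(\sup_{s\le q\le t}|X_q-x|\ge r\Big)\le\psi(z)=\frac{k(x)^2(t-s)^2}{r^4}=:\delta(z,t,r).
\end{equation}
For $z$ in an open set $O$, let $r_O(z)=1\wedge\frac12\mathrm{dist}(z,E\setminus O)$ and $\kappa_O(z)=(1+k(x)^2)r_O(z)^{-4}$. The function $\kappa_O$ is continuous on $O$, and for $t\le t'$
\begin{equation}\label{exitO}
\PP(e_O(t)<t'\,|\,\cF_t)\le\kappa_O(Z_t)(t'-t)^2\quad\text{on }\{Z_t\in O\}.
\end{equation}
This follows from \eqref{exit} if $t'-t\le r_O(Z_t)$, and otherwise the right side exceeds one.

\begin{Lemma}\label{lem:local}
For $f\in C_b(E)$, an open set $O$ and a solution $X$, the following are equivalent.
\begin{enumerate}
\item $f$ is a super-martingale in $O$ along $X$.
\item For all $s\le t\le t'\le T$,
\begin{equation}\label{quad}
\EE[f(Z_{t'})|\cF_t]\le f(Z_t)+2\|f\|_\infty\kappa_O(Z_t)(t'-t)^2\quad\text{on }\{Z_t\in O\}.
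\end{equation}
\item For each compact $C\subset O$ there is a constant $K$ such that, for all $t\le t'$, we have $\EE[f(Z_{t'})|\cF_t]\le f(Z_t)+K(t'-t)^2$ on $\{Z_t\in C\}$.
\end{enumerate}
In particular the property is local: it holds in $O$ if it holds in a neighborhood of each point of $O$.
\end{Lemma}

\begin{proof}
Inequality \eqref{sm} at deterministic times and \eqref{exitO} give (ii), which implies (iii). Assume (iii). Let $O'$ be open with compact closure in $O$, and let $\eta=\theta'\wedge e_{O'}(\theta)$. Round $\theta$ and $\eta$ up to points $\theta_h,\eta_h$ of a grid of mesh $h$. Each grid time $t\in[\theta_h,\eta_h)$ lies in $[\theta,\eta)$, so $Z_t\in O'$. Summation gives $\EE[f(Z_{\eta_h})-f(Z_{\theta_h})|\cF_\theta]\le KTh$. Letting $h\to0$ and then $O'\uparrow O$ proves (i). Condition (iii) is local, because a compact set is a finite union of compact sets, each contained in one member of a given open cover.
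\end{proof}

It follows that $\cV^+$ is closed under minima. Indeed, near a point where $v^1\wedge v^2<u$, either both functions are super-martingales, or the minimum coincides with one of them which is below $u$. By Lindel\"of's theorem we can therefore fix a sequence
\begin{equation}\label{seq}
v_n\in\cV^+,\qquad v_n\downarrow v^+.
\end{equation}

\begin{Lemma}\label{lem:K}
Let $\cK$ be a set of pairs $(f,O)$ with $f\in C_b(E)$ and $O$ open. Say that a solution \emph{respects} $\cK$ if, for each such pair, $f$ is a super-martingale in $O$ along it. Let $\cM_\cK(z)$ be the set of $P\in\cM(z)$ which respect $\cK$. A solution is an $\cM_\cK$-solution if and only if it respects $\cK$. If all the sets $\cM_\cK(z)$ are non-empty, then $\cM_\cK$ is stable.
\end{Lemma}

\begin{proof}
By right-continuity, it is enough to check \eqref{quad} before augmenting the filtration. Thus $P\in\cM(z)$ respects $\cK$ if and only if
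\begin{equation}\label{test}
\EE^P\Big[H\chi(Z_{t\vee s})\Big(f(Z_{t'\vee s})-f(Z_{t\vee s})-2\|f\|_\infty\kappa_O(Z_{t\vee s})(t'\vee s-t\vee s)^2\Big)\Big]\le0
\end{equation}
for all $(f,O)\in\cK$, all $0\le t\le t'\le T$, all $0\le\chi\in C_c(O)$ and all bounded continuous functions $H\ge0$ of $X_{t\wedge\cdot}$. The left side is continuous in $(z,P)$ and linear in $P$. So the values of $\cM_\cK$ are convex, and its graph is closed and is determined by countably many of these inequalities.

If $X$ respects $\cK$, then by the tower property its conditional law at a fixed time satisfies each of these inequalities a.s. Hence $X$ is an $\cM_\cK$-solution. Conversely, \eqref{quad} for the conditional law at time $t$, read at its initial time, is \eqref{quad} for $X$. This proves the equivalence, and also (b).

For (c), splice $X$ at $\theta$ with a kernel $\Pi$ in $\cM_\cK$. For deterministic $t\le t'$, let $\eta=t'\wedge e_O(t)$ and $\zeta=(\theta\vee t)\wedge\eta$, computed along $\tilde X$. The super-martingale inequality between $t$ and $\zeta$ is inherited from $X$. The one between $\zeta$ and $\eta$ is inherited from the laws $\Pi_z$. So \eqref{sm} holds at deterministic times, which gives \eqref{quad}.
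\end{proof}

\begin{Lemma}[Krylov]\label{lem:krylov}
Let $\cH$ be stable, let $\lambda>0$, and let $\phi,\gamma$ be bounded and USC. Put
\[
\xi(z,X)=e^{-\lambda(T-s)}\gamma(X_T)+\int_s^Te^{-\lambda(t-s)}\phi(Z_t)dt.
\]
There is a strong Markov selection in $\cH$ which attains $\cE_z[\xi]$ at every $z$.
\end{Lemma}

\begin{proof}
Let $\xi_1=\xi$. Let $\xi_2,\xi_3,\dots$ list the functionals of the same form with $\gamma=0$, with positive rational $\lambda$, and with $\phi$ in a countable dense subset of $C_0(\R^d)$. Put $\cH_0=\cH$, and let $\cH_j(z)$ be the set of maximizers of $\EE^P[\xi_j]$ in $\cH_{j-1}(z)$. These sets are non-empty and compact, depend measurably on $z$, and admit kernels \cite[Section 12.1]{SV}.

We claim that, for $P\in\cH_j(z)$, the conditional law $P_\omega$ at a stopping time $\theta$ lies a.s.\ in $\cH_j(Z_\theta)$, and that splicing at $\theta$ with a kernel $\Pi$ in $\cH_j$ gives a law $\tilde P\in\cH_j(z)$. For $j=0$ this follows from stability and Lemma \ref{lem:compact}. If it holds for $j-1$, then $\tilde P\in\cH_{j-1}(z)$, so
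\[
0\ge\EE^{\tilde P}[\xi_j]-\EE^P[\xi_j]=\EE^P\Big[e^{-\lambda_j(\theta-s)}\big(\EE^{\Pi_{Z_\theta}}[\xi_j]-\EE^{P_\omega}[\xi_j]\big)\Big].
\]
The last integrand is non-negative, since $P_\omega\in\cH_{j-1}(Z_\theta)$. So it vanishes, which proves the claim.

All elements of $\bigcap_j\cH_j(z)$ have the same one-dimensional marginals, and this family is closed under conditioning. Successive conditioning then determines the finite-dimensional distributions. The intersection therefore consists of a single law, and these laws form the required selection.
\end{proof}

For a stable family $\cH$ and a bounded Borel function $\phi$, let $R\phi(z)=\sup\EE[\phi(Z_\theta)]$, where the supremum runs over the $\cH$-solutions from $z$ and their stopping times. Call $f$ \emph{excessive} if $Rf=f$. By (b), a continuous excessive function is a super-martingale along every $\cH$-solution. The next lemma shows that there are enough such functions.

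\begin{Lemma}\label{lem:dual}
If $\cH$ is stable and $\phi$ is bounded and USC, then
\[
R\phi=\inf\{f\in C_b(E):f\text{ is excessive and }f\ge\phi\}.
\]
\end{Lemma}

\begin{proof}
Only ``$\ge$'' needs proof. Let $\hat E=E\cup\{\infty\}$ be the one-point compactification. For bounded USC $\phi$ on $\hat E$, set $R\phi(\infty)=\max_{\hat E}\phi$. Let $\cU$ be the set of bounded USC functions $f$ on $\hat E$ with $Rf=f$.

\smallskip\noindent{\bf Step 1.} \emph{If $\phi_j\in C(\hat E)$ decrease to a bounded function $\phi$, then $R\phi_j\downarrow R\phi$.}
At $\infty$ this follows from compactness. At $z\in E$, choose $1/j$-optimal pairs $(X^j,\theta_j)$ for $R\phi_j(z)$, and let $(X,\theta)$ be a limit given by Lemma \ref{lem:compact}. Then $\lim_jR\phi_j(z)\le\EE[\phi_i(Z_\theta)]$ for every $i$. Let $i\to\infty$.

\smallskip\noindent{\bf Step 2.} \emph{If $\phi\in C(\hat E)$, then $R\phi\in\cU$.}
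The operator $R$ is non-expansive in the uniform norm. So we may suppose that $\phi$ is a constant plus a function in $C_c^\infty(E)$. Let $A=\|\cL\phi\|_\infty$, $h=T/n$ and $t_j=jh$. Define $f_n$ backwards, starting from $f_n(T,\cdot)=\phi(T,\cdot)$. For $s\in[t_j,t_{j+1}]$ put $G_j(z)=\cE_z[f_n(Z_{t_{j+1}})]$, and set
\[
f_n=G_j\ \text{ for }t_j<s<t_{j+1},\qquad f_n=G_j\vee\phi\ \text{ for }s=t_j.
\]
Note that $f_n=G_j$ also for $s=t_{j+1}$. The function $f_n$ is USC, and $f_n\ge\phi-Ah$. Splicing maximizing kernels, and stopping at the first grid time at which $f_n=\phi$, shows that $f_n\le R\phi$.

We check that $f_n$ is excessive. Let $X$ be an $\cH$-solution from $z$ and $\theta$ a stopping time. For $t_{j+1}>s$, put $a=s\vee t_j$ and $\theta_j=(\theta\vee a)\wedge t_{j+1}$. Splice at $\theta_j$ with a kernel attaining $G_j$. By (c),
\[
\EE[G_j(Z_{\theta_j})|\cF_a]=\EE[f_n(\tilde Z_{t_{j+1}})|\cF_a]\le G_j(Z_a)\le f_n(Z_a).
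\]
On $\{\theta>a\}$ we have $G_j(Z_{\theta_j})=f_n(Z_{\theta\wedge t_{j+1}})$. Hence $\EE[f_n(Z_{\theta\wedge t_{j+1}})]\le\EE[f_n(Z_{\theta\wedge a})]$, and summing over $j$ gives $\EE[f_n(Z_\theta)]\le f_n(z)$.

Consequently $f_n\le R\phi\le f_n+Ah$. So $R\phi$ is USC and excessive on $E$, as a uniform limit of such functions. Its maximum is attained at $\infty$, and therefore $R\phi\in\cU$.

\smallskip\noindent{\bf Step 3.} \emph{The convex cone $\mathcal C$ of finite signed measures $m$ on $\hat E$ with $m(f)\le0$ for all $f\in\cU$ is weak-$*$ closed.}
The space $C(\hat E)$ is separable. By the Krein--\v Smulian theorem it is enough to consider a bounded sequence $m_n\in\mathcal C$ converging to $m$. Along a subsequence, the positive and negative parts converge, say $m_n^+\to\nu$ and $m_n^-\to\mu$, and $m=\nu-\mu$. For $\phi\in C(\hat E)$, Step 2 gives
\[
m_n^+(\phi)\le m_n^+(R\phi)\le m_n^-(R\phi).
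\]
Since $R\phi$ is USC, we obtain $\nu(\phi)\le\mu(R\phi)$. Let $\phi$ decrease to $f\in\cU$. By Step 1, $\nu(f)\le\mu(f)$, so $m\in\mathcal C$.

\smallskip\noindent{\bf Step 4.} \emph{Conclusion.}
Let $\mathcal S$ be the cone of all $f\in C(\hat E)$ with $m(f)\le0$ for every $m\in\mathcal C$. It contains the constants. Its members are excessive on $E$, because $\mathrm{Law}(Z_\theta)$ minus the unit mass at $z$ belongs to $\mathcal C$ for every $\cH$-solution from $z$.

Fix $z\in E$ and $\phi\in C(\hat E)$. The functional $\Lambda(\varphi)=\inf\{f(z):f\in\mathcal S,\ f\ge\varphi\}$ is finite and sublinear on $C(\hat E)$. By the Hahn--Banach theorem there is a linear $\nu\le\Lambda$ with $\nu(\phi)=\Lambda(\phi)$. As $\Lambda(\varphi)\le\max\varphi$, it is a probability measure. Moreover $\nu(f)\le f(z)$ for all $f\in\mathcal S$. By Step 3 and the bipolar theorem, the same inequality holds for all $f\in\cU$. Thus
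\[
\Lambda(\phi)=\nu(\phi)\le\nu(R\phi)\le R\phi(z).
\]
This proves the lemma for $\phi\in C(\hat E)$. In general, set $\phi(\infty)=\sup_E\phi$, approximate from above and use Step 1.
\end{proof}

\begin{Lemma}\label{lem:step}
Let $\cH$ be the hull. Let $Q=Q(z,t,r)$ and $c=\max_Ql$. Then
\[
v^+(z)\le\cE_z[v^+(Z_t)\vee c]+\delta(z,t,r).
\]
If $g$ is USC, then also $v^+(T,\cdot)=g$.
\end{Lemma}

\begin{proof}
Note that $0\le l\le v^+\le1$. Let $\Gamma$ be the union of the top $\{t\}\times\overline B_r(x)$ and the lateral side of $Q$. The function $\phi=(v^+\vee c)\I_\Gamma$ is USC. Let $f\ge\phi$ be continuous and excessive. Stopping on $\Gamma$ shows that $f\ge c$ on $Q$. We claim that $v^+\le f$ on $Q$.

Otherwise $m=\max_Q(v^+-f)>0$. The function $f_1=f+m/2$ satisfies $f_1>l$ on $Q$ and $f_1>v^+$ on $\Gamma$. With $v_n$ as in \eqref{seq}, the compact sets $\Gamma\cap\{v_n\ge f_1\}$ decrease to the empty set. So some $v\in\cV^+$ satisfies $v<f_1$ on $\Gamma$.

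If $s=0$, put $Q'=Q$ and $f_2=f_1$. If $s>0$, choose $s'<s$ so close to $s$ that $f_1>l$ on $Q'=[s',t]\times\overline B_r(x)$ and $f_1>v$ on the lateral side of $Q'$. Then put $f_2(q,y)=f_1(q,y)+K(s-q)^+$, with $K$ so large that $f_2>v$ on the bottom of $Q'$. In both cases $f_2$ is a super-martingale along all the selected solutions.

Define $\tilde v=v\wedge f_2$ on $Q'$ and $\tilde v=v$ elsewhere. This function equals $v$ near the boundary of $Q'$ and at time $T$. It is continuous and dominates $l$. Consider an interior point of $Q'$ at which $\tilde v<u$. If $v<u$ there, then $\tilde v$ is locally a minimum of two super-martingales. If not, then $\tilde v=f_2$ nearby. By Lemma \ref{lem:local}, $\tilde v\in\cV^+$. Hence $v^+\le f+m/2$ on $Q$, which contradicts the definition of $m$.

The claim and Lemma \ref{lem:dual} give $v^+(z)\le R\phi(z)$. For a solution from $z$ and any $\theta$,
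\[
\phi(Z_\theta)\le\big(v^+(Z_t)\vee c\big)+\I_{\{\sup_{s\le q\le t}|X_q-x|\ge r\}},
\]
so the first assertion follows from \eqref{exit}.

For the second, let $\hat l$ equal $l$ before time $T$ and $g$ at time $T$. This function is USC, and its continuous excessive majorants belong to $\cV^+$. By Lemma \ref{lem:dual}, $g\le v^+(T,\cdot)\le R\hat l(T,\cdot)=g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By symmetry it is enough to treat $v^+$. Under \eqref{U} we have $l\le v^+\le u$.

\smallskip\noindent{\bf Step 1.} \emph{The upper bound.}
Let $\cK$ consist of the pairs $(v,\{v<u\})$ with $v\in\cV^+$. By Lemma \ref{lem:K}, every $X^z$ is an $\cM_\cK$-solution. So $\cM_\cK$ has non-empty values, is stable, and contains $\cH$. Thus every $\cH$-solution $X$ respects $\cK$.

Fix stopping times $\theta\le\theta'$, and put $\rho_n=e_{\{v_n<u\}}(\theta)$ and $\rho=e_{\{v^+<u\}}(\theta)$. The closed sets $\{v_n\ge u\}$ decrease to $\{v^+\ge u\}$, so $\rho_n\uparrow\rho$. We claim that
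\[
\liminf_nv_n(Z_{\theta'\wedge\rho_n})\ge v^+(Z_{\theta'\wedge\rho}).
\]
This is clear if $\theta'\wedge\rho_n=\theta'\wedge\rho$ for large $n$. Otherwise $\rho_n<\rho\le\theta'$ for all $n$. Then $v_n(Z_{\rho_n})\ge u(Z_{\rho_n})$, and the lower limit is at least $u(Z_\rho)\ge v^+(Z_\rho)$.

Fatou's lemma now turns \eqref{sm} for $v_n$ into \eqref{sm} for $v^+$. Since $v^+(Z_{\rho^+})\ge u(Z_{\rho^+})$ on $\{\rho^+<T\}$, we get $J(\tau,\rho^+)\le\EE[v^+(Z_{\tau\wedge\rho^+})]\le v^+(z)$. This proves (i).

\smallskip\noindent{\bf Step 2.} \emph{Attainment.}
The case $s=T$ is in Lemma \ref{lem:step}, so let $s<T$. For large $n$ put $h=(T-s)2^{-n}$, $t_j=s+jh$ and $r=h^{1/8}$. Let $D$ be the union of all these grids. For $z'=(t_j,y)$, let $c_n(z')$ be the maximum of $l$ on $Q(z',t_{j+1},r)$, a USC function of $y$. Construct an $\cH$-solution $X^n$ from $z$ by splicing, at each $t_j$, a kernel which attains $\cE_{z'}[v^+(Z_{t_{j+1}})\vee c_n(z')]$.

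Let $\tau_n$ be the first $t_j$, $j\ge1$, with $v^+(Z^n_{t_j})\le c_n(Z^n_{t_{j-1}})$, and let $\tau_n=T$ if there is none. Define
\[
Y^n_s=v^+(z),\qquad Y^n_{t_j}=v^+(Z^n_{t_j\wedge\tau_n})\vee c_n(Z^n_{(t_j\wedge\tau_n)-h})\quad(j\ge1),
\]
and $Y^n_t=0$ at the other points of $D$. On $\{\tau_n>t_j\}$ we have $Y^n_{t_j}=v^+(Z^n_{t_j})$, and on the complement $Y^n_{t_{j+1}}=Y^n_{t_j}$. So Lemma \ref{lem:step} yields
\[
Y^n_{t_j}\le\EE[Y^n_{t_{j+1}}|\cF_{t_j}]+k(X^n_{t_j})^2h^{3/2}.
\]
Take grid times $t<t'$ and an $\cF_t$-measurable $H$ with values in $[0,1]$. Summing from $t$ until $t'$, or until the first grid time at which $|X^n|>N$, we obtain
\begin{equation}\label{almost}
\EE[H(Y^n_{t'}-Y^n_t)]\ge-Th^{1/2}\max_{|y|\le N}k(y)^2-\PP(\sup|X^n|>N).
\end{equation}

Let $(X,\tau^*,Y)$ be a limit given by Lemma \ref{lem:compact}. By \eqref{almost} and \eqref{T}, $(Y_t)_{t\in D}$ is a $(\mathcal G_t)$-sub-martingale, with $Y_s=v^+(z)$. By Skorokhod's representation we may assume that the convergence is almost sure. The functions $l\le v^+$ are USC, and $Y^n_t=c_n(Z^n_{\tau_n-h})$ at grid times $t>\tau_n$. It follows that, for $t\in D$,
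\begin{equation}\label{Y}
Y_t\le v^+(Z_{t\wedge\tau^*}),\qquad Y_t\le l(Z_{\tau^*})\ \text{ on }\{\tau^*<t\}.
\end{equation}

Let $\rho$ be a stopping time of the augmented filtration. Let $\rho_m$ be the first point of the $m$-th grid strictly after $\rho$, with $\rho_m=T$ if $\rho=T$. Up to null sets this is a $(\mathcal G_t)$-stopping time, so $v^+(z)\le\EE[Y_{\rho_m}]$. By \eqref{Y},
\[
\limsup_mY_{\rho_m}\le
\begin{cases}
l(Z_{\tau^*})&\text{on }\{\tau^*\le\rho,\ \tau^*<T\},\\
v^+(Z_\rho)\le u(Z_\rho)&\text{on }\{\rho<\tau^*\},\\
v^+(Z_T)=g(X_T)&\text{on }\{\tau^*=\rho=T\}.
\end{cases}
\]
Fatou's lemma gives $v^+(z)\le\underline J(\tau^*,\rho)$. Together with (i), this proves (ii).

\smallskip\noindent{\bf Step 3.} \emph{Approximation by Markov games.}
Let $l,u$ be continuous. For a USC function $w:E\to[0,1]$ write $\pi w=(w\vee l)\wedge u$. The equation
\[
w(z)=\cE_z\Big[e^{-\lambda(T-s)}g(X_T)+\int_s^T\lambda e^{-\lambda(t-s)}\pi w(Z_t)dt\Big]
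\]
has a unique solution $w=w_\lambda$ in this class, since its right side is a contraction with constant $1-e^{-\lambda T}$. Let $P^\lambda$ be a strong Markov selection attaining the right side (Lemma \ref{lem:krylov}).

Fix a compact $C\subset E$ and $\varepsilon>0$. By \eqref{T}, there is $N$ such that $\PP(\sup|X|>N)\le\varepsilon$ for all solutions from $C$. We have $l\le\pi w\le u$ and $l(T,\cdot)\le g\le u(T,\cdot)$. By \eqref{exit} and the continuity of the obstacles, for all large $\lambda$,
\begin{equation}\label{band}
l-\varepsilon\le w\le u+\varepsilon\quad\text{on }[0,T]\times\overline B_N(0).
\end{equation}

Let $X$ be an $\cH$-solution from $z\in C$, and put
\[
S_t=e^{-\lambda t}w(Z_t)+\int_s^t\lambda e^{-\lambda q}\pi w(Z_q)dq.
\]
For $t\le t'$, splicing at $t'$ with $P^\lambda$ gives $\EE[S_{t'}|\cF_t]=\EE[\tilde S_T|\cF_t]\le S_t$. So $S$ is a super-martingale. Under $P^\lambda_z$ it is a martingale, by the Markov property. Let $Y_t$ be the right limit of $w(Z_t)$ along the rationals, with $Y_T=g(X_T)$. By regularization of $S$, the process $Y$ is c\`adl\`ag, $Y_s\le w(z)$, and $Y_t=w(Z_t)$ a.s.\ for all but countably many $t$. Integration by parts shows that
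\[
Y_t+\lambda\int_s^t\big[(l(Z_q)-Y_q)^+-(Y_q-u(Z_q))^+\big]dq
\]
is a super-martingale. Under $P^\lambda_z$ it is a martingale starting at $w(z)$. On $\{\sup|X|\le N\}$, the bounds \eqref{band} hold for $Y$ at all times.

Take $\rho=\inf\{t:Y_t\ge u(Z_t)\}\wedge T$. The integrand is non-negative before $\rho$, so for every $\tau$
\[
J(\tau,\rho)\le\EE[Y_{\tau\wedge\rho}]+2\varepsilon\le w(z)+2\varepsilon.
\]
Applied to the solution of Step 2, this gives $v^+(z)\le w(z)+2\varepsilon$. Under $P^\lambda_z$, the time $\tau=\inf\{t:Y_t\le l(Z_t)\}\wedge T$ gives in the same way $\underline J(\tau,\rho)\ge w(z)-2\varepsilon$ for every $\rho$. With (i), we conclude that
\[
v^+(z)-4\varepsilon\le V_*(P^\lambda_z)\le V^*(P^\lambda_z)\le v^+(z),\qquad z\in C.\qedhere
\]
\end{proof}

\begin{Remark}\label{rem:limit}
\emph{Even for continuous data, $v^+$ need not be the value function of a strong Markov selection.} Take $d=2$, $T=1$ and $\sigma=0$. For $m\ge1$ let $s_m=2^{-m}$ and $t_m=\frac34s_m$. Let $\chi_m$ be non-zero continuous $[0,1]$-valued functions on the unit circle with disjoint supports, and put
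\[
b(t,x)=\sum_m2^{-m}(t-t_m)^+\chi_m\Big(\frac x{|x|}\Big)\big(\sqrt{|x|}\wedge1\big)\frac x{|x|},\qquad b(t,0)=0.
\]
Integral curves move outwards along rays, with speed at most one. Each curve from $(0,0)$ rests for a positive time, since it cannot move in a direction where $\chi_m>0$ before time $t_m$.

Let $l=0$, $u(t,x)=1\wedge(|x|+\inf_m|t-s_m|)$ and $g=u(1,\cdot)$. Along a solution from $(t_m,0)$ we have $u(Z_t)\ge|X_{s_m}|$, with equality at $t=s_m$. So the value is $\EE|X_{s_m}|$. Let $a_m>0$ be the maximum of $|X_{s_m}|$ over the integral curves from $(t_m,0)$, and select a maximizing curve at each such point. Then $v^+(t_m,0)=a_m$. A strong Markov selection $P$ with value $v^+$ would have $P_{(t_m,0)}(X_{s_m}=0)=0$, and hence $P_{(0,0)}(X_{s_m}=0)=0$, for every $m$. This contradicts the positive resting time.
\end{Remark}

\begin{Remark}\label{rem:tight}
\emph{Condition \eqref{T} cannot be dropped.} Take $d=2$, $T=3$, $\sigma=0$, $l=0$, $u=1$ and
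\[
b(x)=\Big(\sqrt{x_1^+},\ \frac{x_2^2}{1+|x_1|x_2^2}\Big),\qquad g(x)=1\wedge\big(x_1^-|x_2|\big).
\]
A non-exploding solution starts at every point: if $x_1=0$, let the first coordinate leave zero at once. The solution from $(-\varepsilon,1)$ at time $0$ ends at $(-\varepsilon,y)$, where $1-1/y+\varepsilon(y-1)=3$. Thus $\varepsilon y\ge2$ and its value is $1$. Since $v^+$ is USC, $v^+(0,(0,1))=1$. But every non-exploding solution from this point has a non-negative first coordinate, and therefore value $0$.
\end{Remark}

\subsection{Verification without comparison}
If \eqref{U} and \eqref{L} hold and $v^-=v^+=v$, then Theorem \ref{thm:main}(i) and its mirror image show that the game has value $v$, with the saddle point
\begin{equation}\label{saddle}
\begin{split}
\tau^-&=\inf\{t\ge s:v(Z_t)\le l(Z_t)\}\wedge T,\\
\rho^+&=\inf\{t\ge s:v(Z_t)\ge u(Z_t)\}\wedge T.
\end{split}
\end{equation}
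We first determine the selections for which this always happens. Let $P_z$ be the law of $X^z$. Call the selection \emph{Feller} if $z\mapsto P_z$ is weakly continuous and, for all $z$ and $t$, the conditional law of $X^z_{t\vee\cdot}$ given $\cF_t$ is $P_{Z_t}$.

\begin{Theorem}\label{thm:feller}
The following are equivalent:
\begin{enumerate}
\item $v^-=v^+$ for all bounded continuous data $l,u,g$;
\item $v^-=v^+$ for all data satisfying \eqref{U} and \eqref{L};
\item the selection is Feller.
\end{enumerate}
\end{Theorem}

\begin{proof}
Assume (i). Given $\varphi\in C_c^\infty(\R^d)$ and $t_0\le T$, let $A=\|\cL\varphi\|_\infty$ and take
\[
g=\varphi,\qquad l=\varphi-A(t_0-t)^+,\qquad u=\varphi+A(t_0-t)^+.
\]
Along any solution with $s\le t_0$, the process $l(Z)$ is a sub-martingale and $u(Z)$ is a super-martingale up to $t_0$. So $(t_0,t_0)$ is a saddle point, with value $\EE[\varphi(X_{t_0})]$. By Theorem \ref{thm:main}, all laws in the hull $\cH(z)$ have the same one-dimensional marginals. By (b) and successive conditioning, $\cH(z)=\{P_z\}$. Continuity follows from (a) and \eqref{T}. The Markov property holds because $X^z$ is an $\cH$-solution. This proves (iii).

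Assume (iii). The family $\{P_z\}$ satisfies (a) and (b). By Lemma \ref{lem:compact}(i), splicing with the kernel $P$ only produces a copy of the original solution in a smaller filtration, so (c) holds too. This family is therefore the hull. Theorem \ref{thm:main}(iii) and its mirror image give $v^+(z)=V^*(P_z)=v^-(z)$ for continuous data, which is (i).

Clearly (ii) implies (i). For the converse, take $\bar u\in\cV^+$ and $\bar l\in\cV^-$ with $l\le\bar l\le\bar u\le u$. Let $v$ belong to the class $\cV^+$ of the continuous data $(\bar l,\bar u,g)$. For $\varepsilon>0$, the function $v+\varepsilon$ is a super-martingale near each point where $v+\varepsilon\le\bar u$. By Lemma \ref{lem:local}, $(v+\varepsilon)\wedge\bar u$ belongs to the class $\cV^+$ of $(l,u,g)$. So $v^+$ lies below the upper envelope of $(\bar l,\bar u,g)$. Symmetrically, $v^-$ lies above the lower one. These two envelopes agree by (i), so $v^+\le v^-$.
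\end{proof}

A Feller selection need not exist. For fixed data, however, a single continuous solution of the PDE is enough.

\begin{Definition}
A \emph{continuous viscosity solution} of \eqref{pde} is a function $v\in C_b(E)$ with $l\le v\le u$ and $v(T,\cdot)=g$ such that, in the viscosity sense and for $0<t<T$, we have $-\cL v\le0$ in $\{v>l\}$ and $-\cL v\ge0$ in $\{v<u\}$.
\end{Definition}

\begin{Theorem}[Verification]\label{thm:ver}
Let $v$ be any continuous viscosity solution of \eqref{pde}. There is a strong Markov selection for which \eqref{U} and \eqref{L} hold and $v^-=v=v^+$. For this selection and every $z$, the game has value $v(z)$ and \eqref{saddle} is a saddle point.
\end{Theorem}

Conversely, if \eqref{U} and \eqref{L} hold and $v^-=v^+$, this function is a continuous viscosity solution by \cite[Theorem 2.1]{BS}. As the selection varies, Stochastic Perron's method therefore produces exactly the continuous viscosity solutions.

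\begin{proof}
Let $\cK$ consist of the two pairs $(v,\{v<u\})$ and $(-v,\{v>l\})$. The main task is to show that $\cM_\cK(z)$ is non-empty. Write $m^+(z,t)$ and $m^-(z,t)$ for the maximum and the minimum of $\EE^P[v(Z_t)]$ over $P\in\cM(z)$.

\smallskip\noindent{\bf Step 1.} \emph{One time step.} With $Q=Q(z,t,r)$ and $\delta=\delta(z,t,r)$, we claim that
\begin{equation}\label{one}
\begin{split}
v(z)&\le m^+(z,t)+3\delta\quad\text{if }Q\subset\{v>l\},\\
v(z)&\ge m^-(z,t)-3\delta\quad\text{if }Q\subset\{v<u\}.
\end{split}
\end{equation}
By symmetry we prove only the first inequality. With $\psi$ from \eqref{psi}, let $\bar v=(v-2\psi)^+$ on $Q$ and $\bar v=0$ on the rest of $[s,t]\times\R^d$. This function vanishes near the lateral side of $Q$, so it is continuous with compact support. Let $\bar b,\bar\sigma$ be continuous, compactly supported and equal to $b,\sigma$ on $Q$, and let $\bar\cL$ be the corresponding operator. Then $-\bar\cL\bar v\le0$ on $(s,t)\times\R^d$ in the viscosity sense. Where $\bar v>0$, this follows from $\cL\psi\le0$. Where $\bar v=0$, it holds because a test function touching from above has a local minimum.

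Choose smooth compactly supported $b_n,\sigma_n$ within $1/n$ of $\bar b,\bar\sigma$. Consider the problem of maximizing $\EE[\bar v(Z_t)]$ subject to
\[
dX_q=(b_n(Z_q)+\beta_q)dq+(\sigma_n(Z_q)+\gamma_q)dW_q,\qquad|\beta_q|,|\gamma_q|\le1/n.
\]
At each point, $\bar\cL$ is one of the available operators. So $\bar v$ is a viscosity sub-solution of the Bellman equation of this problem. We use the following classical fact \cite[Sections V.3 and V.9]{FS}: for a compact control set and smooth bounded coefficients with bounded derivatives, the value function dominates every bounded uniformly continuous viscosity sub-solution with the same terminal values. It provides controlled processes $X^n$ from $z$ with $\EE[\bar v(Z^n_t)]\ge\bar v(z)-1/n$.

Their laws are tight. Any limit solves the martingale problem for $\bar b,\bar\sigma$ on $[s,t]$ and satisfies $\EE[\bar v(Z_t)]\ge v(z)-2\delta$. Splice it with a kernel in $\cM$ when it first reaches the top or the lateral side of $Q$. The result solves \eqref{sde}. By \eqref{exit}, the position at time $t$ is changed with probability at most $\delta$. Since $0\le\bar v\le v\le1$, the claim follows.

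\smallskip\noindent{\bf Step 2.} \emph{Both inequalities along one solution.}
Fix $z$ with $s<T$, the case $s=T$ being trivial. Let $h=(T-s)2^{-n}$ and $t_j=s+jh$. At each $z'=(t_j,y)$, mix a maximizing and a minimizing kernel so that the expectation of $v(Z_{t_{j+1}})$ is the point of $[m^-(z',t_{j+1}),m^+(z',t_{j+1})]$ nearest to $v(z')$. The weights can be taken Borel. Splicing these kernels gives $P^n\in\cM(z)$. Let $P\in\cM(z)$ be a limit point.

Let $O$ be open with compact closure in $\{v<u\}$. By \eqref{one} with a fixed small $r$, there is a constant $K$ such that, for large $n$,
\[
\EE^{P^n}[v(Z_{t_{j+1}})\,|\,X_{t_j\wedge\cdot}]\le v(Z_{t_j})+Kh^2\quad\text{on }\{Z_{t_j}\in O\}.
\]
Sum up to the first grid time outside $O$ and use \eqref{exitO}. For grid times $t\le t'$ we get, on $\{Z_t\in O\}$,
\[
\EE^{P^n}[v(Z_{t'})\,|\,X_{t\wedge\cdot}]\le v(Z_t)+KTh+2\|v\|_\infty\kappa_O(Z_t)(t'-t)^2.
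\]
In the limit, $P$ satisfies \eqref{test} for the pair $(v,O)$ at grid times, and by continuity at all times. By Lemma \ref{lem:local}, $v$ is a super-martingale in $\{v<u\}$ under $P$. The other half of \eqref{one} shows in the same way that it is a sub-martingale in $\{v>l\}$. Hence $P\in\cM_\cK(z)$.

\smallskip\noindent{\bf Step 3.} \emph{Selection.}
By Lemmas \ref{lem:K} and \ref{lem:krylov}, the family $\cM_\cK$ contains a strong Markov selection. For this selection $v\in\cV^+\cap\cV^-$. So \eqref{U} and \eqref{L} hold, and $v^+\le v\le v^-\le v^+$. The saddle point is then given by \eqref{saddle}.
\end{proof}

\begin{Remark}\label{rem:girsanov}
\emph{Both theorems apply where comparison fails.} Consider Girsanov's equation \cite{G}, with $d=1$, $b=0$ and $\sigma(x)=|x|^\alpha\wedge1$, where $0<\alpha<1/2$. The solutions absorbed at $0$ form a Feller selection, and so do the solutions which spend no time at $0$. Take $l=0$, $u=1$ and $g=|x|\wedge1$. Each selection has $v^-=v^+$. At $(0,0)$ the common value is zero for the first and positive for the second. So \eqref{pde} has two different continuous viscosity solutions, and for the first selection $v^+$ is not the largest solution.
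\end{Remark}

\begin{Remark}
\emph{Theorem \ref{thm:ver} fails for discontinuous solutions.} Take $d=1$, $T=2$, $\sigma=0$, $l=0$ and $u=1$. Let $b(t,x)$ be $2(t-1)$ times the projection of $x/(t-1)^2$ onto $[-1,1]$, with $b(1,\cdot)=0$. The integral curves $x=c(t-1)^2$, $|c|\le1$, meet at $(1,0)$. Let $g$ be continuous and not constant on $[-1,1]$, and transport it along these curves and along the curves $x=\pm((t-1)^2+a)$, $a>0$. Give the resulting function the value $g(0)$ at $(1,0)$, its only point of discontinuity. From every point, each of its semi-continuous envelopes is constant along some forward integral curve. It is therefore a discontinuous viscosity solution. On $\{t<1,\ |x|\le(t-1)^2\}$ it is not constant, whereas the value of any Markov selection is constant there.
\end{Remark}

\section{Optimal stopping and (single) obstacle problems}

Take $u\equiv1$. It is then optimal for the minimizer to wait until $T$, and the game becomes the optimal stopping problem for the reward $\hat l$, equal to $l$ before $T$ and to $g$ at $T$. For continuous $l$ and $g$, Theorem \ref{thm:main} reads
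\[
v^+(z)=\max_X\sup_\tau\EE[\hat l(Z_\tau)],\qquad
v^-(z)=\min_X\sup_\tau\EE[\hat l(Z_\tau)]=\min_X\EE[\hat l(Z_{\tau^-})].
\]
Here $X$ ranges over the $\cH$-solutions from $z$, and $\tau^-$ is the hitting time of $\{v^-\le l\}$, capped at $T$.

Thus $v^+$ is the least excessive majorant of the reward for the hull. The function $v^-$ is the value of the stopping problem against an opponent who chooses the dynamics in the hull, and the single rule $\tau^-$ guarantees this value. Unlike in \cite{NZ}, the value need not be continuous in the initial condition. Finally, by Theorem \ref{thm:ver} with a sufficiently large constant upper obstacle, every bounded continuous viscosity solution of $\min\{-\cL v,\,v-l\}=0$, $v(T,\cdot)=g$, is the value function of the stopping problem for some strong Markov selection.

\end{document}
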